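# Deploying New Internet Architectures below the Coordination Threshold: Tight Bounds for Revenue Sharing under Logit Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Xie, Lui and Calvert showed that a profitable Internet architecture can fail to be deployed. If ISPs divide revenue by the Shapley value and every flow needs all of $k$ fixed ISPs, the benefit-cost ratio must be at least $k$. We determine how far other budget-balanced divisions can lower this threshold, in the same game and under the same logit-response dynamics. (1) If shares may be negative, any ratio above 2 suffices on every network, and 2 is optimal. (2) Suppose shares are nonnegative, flows need at most $k\ge2$ ISPs, old flows lose no revenue, and no ISP bears more than a fraction $\mu$ of the total cost. Then a ratio of $1+O_k(\mu^{1/(2k)})$ suffices, and the exponent is optimal. (3) For symmetric networks with supermodular revenue we give a necessary and sufficient condition. (4) For networks of many small ISPs at a low fixed noise level, the worst-case threshold for *fast* deployment with nonnegative, history-dependent shares is exactly $2^k(k-1)^{k-1}/k^k$. Without history dependence, no ratio guarantees fast deployment at low noise when $k\ge3$.

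## I. Introduction

A protocol such as IPv6 or DiffServ earns little until every ISP on a route supports it. Ye, Xie, Lui and Calvert [1] turned this observation into a quantitative test. In their game, deploying ISPs divide the new revenue by the Shapley value, and noisy best responses select the maximizer of a potential function. Their closed form for this potential [1, Theorem 2 and Corollary 2] yields a threshold. With fixed routes, no incremental deployment and no loss on old flows, full deployment requires a benefit-cost ratio of at least $\gamma$, the revenue-weighted harmonic mean of the number of critical ISPs per flow.

The threshold depends on how revenue is divided. Take three ISPs on one route. Each pays \$2 to deploy, and the route earns \$15 once all three have done so. Under equal division, reaching full deployment takes two mistakes of \$2 each, whereas leaving it takes one mistake of \$3. Non-deployment therefore prevails in the long run. Now suppose that when exactly two ISPs deploy, a designated one of them covers the other's cost. A single mistake of \$2 then suffices to reach full deployment, and the prediction is reversed without any outside money.

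This raises two questions:

- *What is the lowest benefit-cost ratio at which some division of the revenue leads to full deployment?*
- *What ratio is needed if deployment must also be fast?*

We obtain the following results.

- We replace $\gamma$ by the constant 2, for arbitrary nonnegative revenue functions, when shares may be negative (Theorem 1).
- With nonnegative shares, flows of at most $k$ critical ISPs and no loss on old flows, we replace $\gamma$ by $1+O_k(\mu^{1/(2k)})$, where $\mu$ is the largest cost share of an ISP (Theorem 2). Neither result needs supermodularity or fixed routes.
- For symmetric supermodular networks we give an exact condition that contains the condition of [1] as a special case (Theorem 3). It shows that the constant 2 and the exponent $1/(2k)$ are optimal.
- For networks of many small ISPs at low fixed noise, any fixed ratio above 1 still suffices in the long run (Theorem 4). Fast deployment with nonnegative shares requires memory in the worst case when $k\ge3$ (Theorem 5), and we find its exact worst-case threshold (Theorem 6).

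All results concern myopic logit responses, with known costs and a sharing formula agreed in advance. We make no claim about the second selection argument in [1], which uses iterated dominance.

Section II sets up the model and Section III gives two tools. Section IV analyzes deployability, and Section V treats fixed noise and speed. Sections VI and VII discuss earlier work and conclude. Proofs are in the Appendix.

## II. System Model

### A. The Deployment Game

Let $N=\{1,\dots,n\}$, $n\ge2$, be the critical ISPs. ISP $i$ has launching cost $c_i>0$. Write
$$c(S)=\sum_{i\in S}c_i,\qquad C=c(N),\qquad \mu=\max_i c_i/C .$$
We also write $[m]=\{1,\dots,m\}$ and $z^+=\max(z,0)$, and use $S+i$ and $S-i$ for adding and removing an ISP.

**• Distribution mechanisms.** When the set $S$ deploys, its members divide a revenue $v(S)\ge0$, where $v(\emptyset)=0$. As in [1], a *mechanism* assigns real shares $\phi_i(S)$, $i\in S$, that sum to $v(S)$. It is *nonnegative* if all shares are nonnegative. The gain of ISP $i\in S$ from deploying is
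$$g_i(S)=\phi_i(S)-c_i .$$
In [1], a non-deployer may lose revenue, for instance by being bypassed. We measure shares relative to this outside payoff. Thus our $v$ is the function $\tilde v$ of [1, Eq. (4)], and the mechanism studied there is the Shapley value of $v$.

**• Revenue from flows.** Flow $f$ has a nonempty set $K_f$ of critical ISPs on its default route and earns $\Delta_f>0$ when all of them deploy. Every ISP belongs to some $K_f$. Put
$$\underline v(S)=\sum_f\Delta_f\mathbf 1\{K_f\subseteq S\},\qquad \ell_i(S)=\underline v(S)-\underline v(S-i),\qquad \ell_i=\ell_i(N).$$

**Definition 1.** For an integer $k\ge2$, a network is *$k$-local with ratio $b$* if $|K_f|\le k$ for all $f$, $v(S)\ge\underline v(S)$ for all $S$, and $\underline v(N)=bC$.

In the model of [1], $v\ge\underline v$ holds whenever old flows lose no revenue, because rerouting and incremental deployment only add to $v$. With fixed routes, $b$ is the benefit-cost ratio $v(N)/C$. In a $k$-local network,
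$$\sum_{i\in S}\ell_i(S)\le k\,\underline v(S).\tag{1}$$

The *complete network* has unit costs and one flow of equal value for each $k$-subset of $N$, where $n\ge k$. Its revenue at a set of size $m$ is
$$v_m=bn\binom mk\Big/\binom nk\le bn(m/n)^k.\tag{2}$$

### B. The ISPs' Decisions

Let $\sigma(z)=1/(1+e^{-z})$, and let $\beta>0$ be the noise level. At each *revision*, a uniformly random ISP $i$ deploys with probability $\sigma(g_i(S+i)/\beta)$ and otherwise does not. This is Algorithm 1 of [1] with a common $\beta$. Let $\pi_\beta$ be its stationary distribution.

In continuous time, each ISP revises at the rings of its own rate-one Poisson clock. The stationary distribution is the same.

**Definition 2.** A mechanism *deploys* the architecture if $\pi_\beta(N)\to1$ as $\beta\to0$.

For the Shapley value, this says that $N$ is the unique potential maximizer. Up to ties, it is the definition in [1].

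Under any mechanism, $v(N)>C$ is necessary. Otherwise some $g_i(N)\le0$, and then $\pi_\beta(N-i)\ge\pi_\beta(N)/(2n)$.

## III. Analyzing ISPs' Decisions without a Potential

General mechanisms do not give potential games, so we use two standard tools instead.

**• Vanishing noise.** Give the move $S-i\to S$ the *resistance* $(-g_i(S))^+$, and the move $S\to S-i$ the resistance $g_i(S)^+$. A move of resistance $r$ has probability between $e^{-r/\beta}/(2n)$ and $e^{-r/\beta}/n$. Resistances add along paths and trees, and a move or path of resistance zero is *free*.

Let $\rho(S)$ be the least resistance of a spanning tree of the state space directed toward $S$. By the Markov chain tree theorem [2], $\pi_\beta(S)$ is proportional to the sum, over all such trees, of the product of their transition probabilities. Hence *a mechanism deploys the architecture if and only if $N$ is the unique minimizer of $\rho$*.

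The next lemma is a form of Ellison's radius-coradius argument [3], [4].

**Lemma 1.** *Let $Z$ be a set of states and $A\in Z$. Suppose every state of $Z$ has a free path to $A$ inside $Z$, and every path from $A$ to a state outside $Z$ has resistance at least $R$.*

*(a) If $S\notin Z$ has a path into $Z$ of resistance at most $D$, then $\rho(A)\le\rho(S)-R+D$.*

*(b) If no move out of $A$ is free, then $\rho(A)<\rho(S)$ for all $S\in Z\setminus\{A\}$.*

**• Fixed noise.** Here we compare the deploying set $S_t$, in continuous time, with a process whose coordinates are independent. This is the basic coupling for spin systems [5].

**Lemma 2.** *Let ISPs join and leave a set $Y_t$ independently, at rates $p_i(t)$ and $q_i(t)$, with $Y_0\subseteq S_0$. Let $Z_t$ be a family of sets closed under taking supersets. Assume that $p_i,q_i,Z_t$ are piecewise constant in $t$. Suppose that, whenever $S_t\in Z_t$, each outsider $i$ joins $S_t$ at rate at least $p_i(t)$ and each member $i$ leaves at rate at most $q_i(t)$. Then the processes can be coupled so that $Y_t\subseteq S_t$ until the first time that $Y_t\notin Z_t$.*

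## IV. Deployability: Theoretical Analysis

### A. A General Condition

**Theorem 1.** *For any revenue function $v$, some mechanism deploys the architecture if*
$$v(N)>C+n\min_i\big(c_i-v(\{i\})\big)^+ .$$
*In particular, $v(N)>2C$ always suffices.*

The mechanism extends the example in the introduction. In every incomplete set of deployers, one *underwriter* reimburses the others and keeps the balance, which may be negative. Only the first deployer has to make a mistake, so the length of the routes no longer matters.

### B. Impact of Nonnegative Shares

An underwriter may face a large loss. We now require all payments to come out of current revenue. The first step is to find an order of deployment along which revenue appears early.

**Lemma 3.** *In a $k$-local network with ratio $b$, the ISPs can be numbered so that, for every $m$,*
$$\underline v([m])\ge bC\Big(\big(c([m])/C-(k-1)\mu\big)^+\Big)^k .$$

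Fix this numbering, and call $\min\{j\in S: j+1\notin S\}$ the *lead* of a nonempty set $S$. The *relay mechanism* is defined as follows.

1. If $\underline v(S)\le C$, reimburse launching costs until the revenue runs out, starting with the lead and continuing in index order. Any remainder goes to the lead.
2. If $\underline v(S)>C$, pay each $i\in S$ the amount
$$c_i+\frac{\ell_i(S)}{k}\Big(1-\frac{C}{\underline v(S)}\Big),$$
and divide any remainder equally.

By (1), the amounts in the second case sum to at most $\underline v(S)$. So this is a nonnegative mechanism.

**Theorem 2.** *In a $k$-local network with ratio $b>1$, the relay mechanism deploys the architecture if*
$$b-1-\ln b>k^2\mu+k(\mu/b)^{1/k}.\tag{3}$$
*For fixed $k$ and $\mu\to0$, a ratio of $1+(\sqrt{2k}+o(1))\,\mu^{1/(2k)}$ therefore suffices.*

Early revenue cannot cover all the deployers, but it can soon cover the next one. From then on, the path to full deployment needs no further mistakes. The surplus near full deployment is spent on making departures costly. With fixed routes and small ISPs, profitability is thus asymptotically sufficient as well as necessary.

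**Case 1: Routes with four critical ISPs.** Suppose every flow needs four fixed ISPs, and no ISP bears more than $0.1\%$ of the total cost. Shapley sharing requires $b\ge4$ by [1]. Condition (3) holds at $b=2.5$, whatever the topology.

### C. An Exact Condition for Symmetric Networks

Suppose that all costs equal $c$ and that $v(S)=v_{|S|}$, with $v_m/m$ nondecreasing. The last property follows from supermodularity. Fix *caps* $a_1=v_1$ and $a_m\in[v_m/m,\infty]$ for $m\ge2$.

**Theorem 3.** *In this setting, some mechanism with $\phi_i(S)\le a_{|S|}$ for all $i\in S\subseteq N$ deploys the architecture if and only if*
$$\sum_{m=1}^n\Big(\frac{v_m}{m}-c\Big)^+>\sum_{m=1}^n(c-a_m)^+.\tag{4}$$
*If $a_m\le v_m$ for all $m$, the mechanism can be chosen nonnegative.*

The caps $a_m=v_m/m$ force equal division. Then (4) becomes $\sum_m v_m/m>nc$, which is the potential condition of [1]. The caps $a_m=v_m$ give the exact condition for nonnegative mechanisms. The caps $a_m=\infty$, $m\ge2$, give the exact condition for all mechanisms.

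**Corollary 1 (Tightness).**

*(a) For a single flow that earns revenue only when all $n\ge2$ ISPs deploy, with equal costs, some mechanism deploys the architecture if and only if $v(N)>2C$.*

*(b) Fix $k\ge2$. On the complete network, where $\mu=1/n$, deployment by a nonnegative mechanism requires*
$$b\ge1+\Big(\sqrt{\tfrac{2k(k-1)}{k+1}}-o(1)\Big)\mu^{1/(2k)}\qquad(n\to\infty).$$

*(c) On the complete network with $k\ge2$ fixed and $n$ large, a mechanism that never pays ISP $i$ more than $v(S)-v(S-i)$ requires $b\ge4/3$.*

**Remark.** The excess $b-1$ in Theorem 2 is asymptotically within a factor $\sqrt{(k+1)/(k-1)}$ of the best possible. Part (c) shows that approaching ratio 1 requires cross-subsidies.

**Case 2: A flat network.** Take the complete network with $n=100$ and $k=2$. Shapley sharing requires $b>2$. At $b=1.4$ and $a_m=v_m$, the two sides of (4) are about $5.86$ and $5.62$, so a nonnegative mechanism succeeds.

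## V. Extensions

### A. Deployment at a Fixed Noise Level

Definition 2 lets the noise vanish while the network stays fixed. The removal of $\gamma$ does not depend on this order of limits.

**Theorem 4.** *For every $k\ge2$ and $b>1$ there are $\mu_0,\kappa>0$ with the following property. Every $k$-local network with ratio $b$ and $\mu\le\mu_0$ has a nonnegative mechanism such that*
$$\pi_\beta(\{S:i\notin S\})\le3e^{-\kappa c_i/\beta}\qquad\text{for all $i$ and all }\beta\le\kappa C/n .$$

The noise need only be a small constant fraction of the average launching cost. The mechanism reimburses a whole cohort of ISPs at a time, instead of a single lead.

### B. The Speed of Deployment

Long-run guarantees do not bound the waiting time. The next result shows that long waits cannot be avoided by any nonnegative mechanism, including the Shapley value.

**Theorem 5.** *Fix $k\ge3$ and $b>0$. There are $x\in(0,1/2)$ and $\beta_0,\kappa>0$ such that the following holds on the complete network, for all large $n$, all $\beta\le\beta_0$ and every nonnegative mechanism. Starting from $\emptyset$, the probability that $|S|$ reaches $xn$ within $t$ revisions is at most $te^{-\kappa n}$.*

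### C. Mechanisms with Memory

A *mechanism with memory* may use the history of play and its own randomness. Before the next reviser is drawn, it fixes a nonnegative division of $v(S)$. For each outsider $j$, it also fixes the nonnegative division of $v(S+j)$ that takes effect if $j$ joins. A member responds to its current share, and an outsider to the share it is offered.

The *newcomer-first mechanism* has a parameter $\delta>0$ and draws a uniformly random priority order once. It serves the most recent joiner first, if that ISP is still deploying, and then the other members in priority order. Each receives $(1+\delta)c_i$, or whatever revenue is left. Any remainder is divided equally.

Define
$$b_k=\max_{1/2\le x\le1}\frac{2x-1}{x^k}=\frac{2^k(k-1)^{k-1}}{k^k},\qquad \nu=\max_i\max\Big\{\frac{c_i}{C},\frac{\ell_i}{bC}\Big\}.$$
Thus $\nu$ is small when each ISP accounts for little of the cost and little of the revenue. On the complete network, $\nu=k/n$.

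**Theorem 6.** *Fix $k\ge2$.*

*(a) Let $b>b_k$ and $\eta\in(0,1)$. There are $\delta,T,\Lambda_0>0$, and for each $\Lambda\ge\Lambda_0$ there are $\nu_0,\kappa>0$, with the following property. Consider any $k$-local network with ratio $b$, with $\nu\le\nu_0$, and with $\Lambda_0\le c_i/\beta\le\Lambda$ for all $i$. Under the newcomer-first mechanism, in continuous time and from any initial state,*
$$\mathbb P(i\notin S_t)\le\eta+te^{-\kappa/\nu}\qquad\text{for all $i$ and all }t\ge T.$$

*(b) Let $0<b<b_k$. There are $x<1$ and $\beta_0,\kappa>0$ such that the following holds on the complete network, for all large $n$, all $\beta\le\beta_0$ and every mechanism with memory. Starting from $\emptyset$, the probability that $|S|$ exceeds $xn$ within $t$ revisions is at most $te^{-\kappa n}$.*

Above $b_k$, almost all ISPs deploy after a bounded expected number of revisions each. Below $b_k$, the wait can be exponential in $n$. For $k\le6$, this threshold for fast deployment is lower than the threshold for eventual deployment under Shapley sharing.

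| Critical ISPs per flow, $k$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Shapley sharing, long run [1] | 2 | 3 | 4 | 5 | 6 | 7 |
| Relay, long run, $\mu\to0$ | 1 | 1 | 1 | 1 | 1 | 1 |
| Newcomer-first, fast, $\nu\to0$ | 1 | 1.19 | 1.69 | 2.62 | 4.29 | 7.25 |

## VI. Related Works

The model and the threshold $\gamma$ are due to Ye et al. [1]. Their analysis builds on the potential of the Shapley value [6] and on logit selection in potential games [7]. Alós-Ferrer and Netzer [4] developed tree and radius-coradius methods for logit dynamics in general games. We use these methods to optimize over mechanisms.

The closest earlier use of logit selection for design is Sandholm's [8], in which a planner makes efficient play stochastically stable through externality prices. Those prices need not balance the budget. Insuring adopters against coordination failure goes back to Dybvig and Spatt [9], and our underwriter is a version of their idea. Ordering the participants is the divide-and-conquer idea of Segal [10] and Winter [11], developed further by Chan [12] and by Morris, Oyama and Takahashi [13]. These works have a principal who finances the offers. Here the deployers' own revenue must balance the payments in every state.

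Marden and Wierman [14] used priorities that depend on the history of play to reconcile budget balance with efficient equilibria. The newcomer-first mechanism borrows that device. Waiting times for pairwise coordination games with given payoffs were studied in [15]–[17]. Theorems 5 and 6 instead bound what any nonnegative division of the revenue can achieve.

## VII. Conclusion

Under logit-response dynamics, much of the threshold $\gamma$ comes from the way revenue is divided. The optimal universal threshold is 2 when shares may be negative. With nonnegative shares on $k$-local networks, the worst-case threshold is $1+\Theta_k(\mu^{1/(2k)})$ as $\mu\to0$. Route length still limits speed: for networks of small ISPs at low fixed noise, the worst-case threshold for fast deployment with nonnegative, history-dependent shares is $b_k$.

Our mechanisms rely on ISPs responding to current payoffs. Forward-looking ISPs, and an exact condition for asymmetric networks of fixed size, are not covered.

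## Appendix

### A. The Tools of Section III

**Proof of Lemma 1.** There is a tree $T_0$ of resistance zero that spans $Z$ and is directed toward $A$. Take a least-resistance spanning tree directed toward $S$. Delete its edges out of states in $Z$, and insert $T_0$.

If $S\in Z\setminus\{A\}$, the result is a spanning tree directed toward $A$. The deleted edges include a move out of $A$, which proves (b).

If $S\notin Z$, the deleted edges include a path from $A$ to a state outside $Z$. So the resistance has dropped by at least $R$. Take a simple path from $S$ of resistance at most $D$, stopped at its first state in $Z$. For each state on this path except the last, make the path edge its only outgoing edge. Every other state outside $Z$ follows old edges until it meets this path or $Z$. We obtain a spanning tree directed toward $A$, which proves (a). ∎

**Proof of Lemma 2.** While $Y_t\subseteq S_t$ and $Y_t\in Z_t$, we have $S_t\in Z_t$, so the rate bounds apply. An ISP absent from both sets joins both at rate $p_i(t)$, and joins only $S_t$ at the excess rate. An ISP present in both leaves both at its rate for $S_t$, and leaves only $Y_t$ at the excess rate. An ISP in $S_t\setminus Y_t$ moves independently in the two processes. Each move preserves the inclusion, and both processes have the correct rates. Once $Y_t\notin Z_t$, run them independently. ∎

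### B. Conditions on Deployability

**Proof of Theorem 1.** Put $R=(v(N)-C)/n$ and $D=\min_i(c_i-v(\{i\}))^+$, so that $R>D\ge0$. At $N$, pay ISP $i$ the amount $c_i+R$.

At any other nonempty set $S$, choose an underwriter. Pay every other member exactly its cost, and give the underwriter the balance. If $S$ is a cyclic interval $\{m,m+1,\dots,m+j\}$ modulo $n$, its underwriter is $m$. For other sets the choice is arbitrary.

From a nonempty $S\ne N$, members other than the current underwriter can leave freely until a singleton $\{m\}$ remains. Then $m+1,m+2,\dots$ can join freely in cyclic order, up to $N$. From $\emptyset$, some singleton is reached with resistance $D$. Every move out of $N$ has resistance $R$. Lemma 1(a), with $A=N$ and $Z=\{N\}$, shows that $N$ uniquely minimizes $\rho$.

Finally, $nD\le n\min_ic_i\le C$. ∎

**Proof of Lemma 3.** We use greedy peeling, as in densest-subgraph algorithms [18]. Scale so that $C=1$, and put $a=(k-1)\mu$. Starting from $S=N$, we remove ISPs one at a time while maintaining
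$$\underline v(S)\ge b\big((c(S)-a)^+\big)^k.$$
Let $s=c(S)$. By (1), some $i\in S$ has $\ell_i(S)\le k\underline v(S)c_i/s$. Give this ISP the number $|S|$ and remove it.

If $s-c_i\le a$, the invariant is trivial. Otherwise $s>a+c_i\ge kc_i$, and
$$1-\frac{kc_i}{s}=\prod_{j=0}^{k-1}\Big(1-\frac{c_i}{s-jc_i}\Big)\ge\Big(1-\frac{c_i}{s-a}\Big)^k .$$
Hence $\underline v(S-i)\ge(1-kc_i/s)\,\underline v(S)\ge b(s-c_i-a)^k$. ∎

**Proof of Theorem 2.** We apply Lemma 1 with $A=N$ and $Z=\{S:\underline v(S)>C\}$. This family is closed under supersets, and all gains in it are nonnegative. So each of its states has a free upward path to $N$. No move out of $N$ is free, since $\ell_i>0$ and $b>1$.

*Leaving $Z$.* Let $H(y)=0$ for $y\le C$, and let $H(y)=\frac1k\int_C^y(1-C/z)\,dz$ for $y>C$. This function is convex and nondecreasing. For $i\in S\in Z$,
$$g_i(S)\ge\ell_i(S)\,H'(\underline v(S))\ge H(\underline v(S))-H(\underline v(S-i)).$$
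Upward moves do not decrease $H(\underline v(S))$, and this quantity vanishes outside $Z$. Therefore any path from $N$ out of $Z$ has resistance at least
$$R=H(bC)=C(b-1-\ln b)/k .$$

*Entering $Z$.* Let $S\notin Z$. Its subsets also lie outside $Z$, and there every member except the lead receives at most its cost. So either $S=\emptyset$, or $S$ has a free path to a singleton $\{r\}$. From there, add the missing ISPs in increasing order until the set enters $Z$. The step that enters $Z$ is free.

When $m$ is added, the new set is $[m]$ or $[m]\cup\{r\}$. Its lead is $m$ unless $m=r-1$. That exceptional step has resistance at most $\mu C$. Any other step has resistance at most $c_m$, and is free if $\underline v([m])\ge\mu C$. By Lemma 3, this inequality holds once
$$c([m])/C\ge(k-1)\mu+(\mu/b)^{1/k}.$$
The total resistance is therefore at most $D=C\big(k\mu+(\mu/b)^{1/k}\big)$.

Condition (3) says that $R>D$, so $N$ uniquely minimizes $\rho$. The asymptotic claim follows from $b-1-\ln b\sim(b-1)^2/2$ as $b\to1$. ∎

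**Proof of Theorem 3.** Let $\Gamma^+$ and $\Gamma^-$ be the left and right sides of (4). Let $m^*$ be the largest $m\in\{0,\dots,n\}$ with $v_m\le mc$. If $m^*=n$, then (4) fails and $v(N)\le C$, so no mechanism deploys the architecture. Assume $m^*<n$.

The nonzero terms of $\Gamma^+$ are those with $m>m^*$, and the nonzero terms of $\Gamma^-$ have $m\le m^*$. Under any mechanism, a nonempty set of size at most $m^*$ has a member whose share is at most $c$. Thus every such set has a free downward path to $\emptyset$.

*Necessity.* Take $A=\emptyset$ and $Z=\{S:|S|\le m^*\}$. A path from $\emptyset$ out of $Z$ moves up into every size $m\le m^*$, with resistance at least $(c-a_m)^+$ each time. Its total resistance is at least $\Gamma^-$. From $N$, repeatedly removing a member with the smallest share reaches $Z$ with resistance at most $\Gamma^+$. Lemma 1(a) gives
$$\rho(\emptyset)\le\rho(N)-\Gamma^-+\Gamma^+ .$$
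If (4) fails, $N$ is not the unique minimizer.

*Sufficiency.* At each set $[m]$ with $2\le m\le m^*$, pay ISP $m$ the amount $\min(a_m,c)$, and divide the balance equally among the others. At all other sets, divide equally. Since $\min(a_m,c)\ge v_m/m$, all caps are respected. The shares are nonnegative if $a_m\le v_m$.

Take $A=N$ and $Z=\{S:|S|>m^*\}$. Upward moves into states of $Z$ are free, no move out of $N$ is free, and any path from $N$ out of $Z$ has resistance at least $\Gamma^+$. A state outside $Z$ descends freely to $\emptyset$. It then reaches $Z$ through $[1],[2],\dots$ with resistance $\Gamma^-$. Lemma 1 completes the proof. ∎

**Proof of Corollary 1.** (a) With $a_1=0$ and all other caps infinite, (4) reads $(v(N)/n-c)^+>c$.

For (b) and (c), we may assume $b=1+\varepsilon$ with $0<\varepsilon\le1$. The function $F(x)=(bx^{k-1}-1)^+$ is convex and nondecreasing on $[0,1]$, with $F(1)=\varepsilon$. It vanishes outside an interval of length $1-b^{-1/(k-1)}\le\varepsilon/(k-1)$. By (2),
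$$\Gamma^+\le F(1)+n\int_0^1F\le1+\frac{n\varepsilon^2}{2(k-1)}.\tag{5}$$

(b) With $a_m=v_m$, (2) gives
$$\Gamma^-\ge n\int_0^1(1-bnx^k)^+dx-1=\frac{k}{k+1}\,n(bn)^{-1/k}-1 .$$
Hence (4) requires
$$\frac{\varepsilon^2}{2(k-1)}>\frac{k}{k+1}(bn)^{-1/k}-\frac2n .$$
If $\varepsilon\ge n^{-1/(4k)}$, the claim is immediate. Otherwise $b=1+o(1)$, and the claim follows from this inequality.

(c) Here $a_m=v_m-v_{m-1}=kv_m/m\le2km/n$, so $\Gamma^-\ge\frac12\lfloor n/(4k)\rfloor$. By (4) and (5), $\varepsilon^2\ge(k-1)/(4k)-o(1)$, which exceeds $1/9$ for large $n$. ∎

### C. Deployment at a Fixed Noise Level

**Proof of Theorem 4.** Scale costs, revenues and $\beta$ so that $C=1$. Put $\varepsilon=b-1$ and
$$h_i=\frac{\varepsilon\,(c_i+\ell_i/b)}{2(k+1)},\qquad R=\frac{\varepsilon^2}{4(k+1)b},\qquad Z=\{S:\underline v(S)\ge1+\varepsilon/2\}.$$
By (1), $\sum_ih_i\le\varepsilon/2$. If $S\notin Z$, then $\sum_{i\notin S}\ell_i\ge b-\underline v(S)>\varepsilon/2$, and so
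$$\sum_{i\notin S}h_i\ge R.\tag{6}$$

*The mechanism.* Let $x=\min(R/8,1/4)$ and $L_0=2x^{-k}+1$. Choose $\mu_0$ so that
$$(k-1)\mu_0\le x,\qquad \mu_0\le x^k/2,\qquad (L_0+1)\mu_0\le2x.$$
In the numbering of Lemma 3, let $B_0$ be the shortest prefix of cost at least $2x$. Then $\underline v(B_0)\ge x^k$. Split the remaining ISPs greedily into cohorts $B_1,\dots,B_L$ of cost at most $x^k$ each. All but the last cost at least $x^k/2$, so $L\le L_0$.

If $S\in Z$, pay each member $c_i+h_i$. If $S\notin Z$ and the first cohort not contained in $S$ is $B_j$ with $j\ge1$, pay each member of $S\cap B_j$ its cost. These payments are affordable. In all cases, divide the remaining revenue equally.

*Reaching $N$.* Start from any state, and split one unit of time into $L+1$ equal slots, numbered $0,\dots,L$. Consider the event that, for every $j$, each missing ISP of $B_j$ revises exactly once, in slot $j$, and no other revision occurs. Its probability is at least $e^{-n}(L+1)^{-n}$.

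If these ISPs all join, each is reimbursed on joining, except possibly those in $B_0$ and the last joiner of each later cohort. The exceptions have total cost at most $2x+(L+1)\mu\le R/2$. So $N$ is reached within one unit of time with probability at least
$$\omega=Q^{-n}e^{-R/(2\beta)},\qquad Q=2e(L_0+1).$$
Let $T=\lceil\omega^{-1}e^{R/(4\beta)}\rceil$. The probability of not reaching $N$ by time $T$ is at most $e^{-\omega T}\le e^{-R/(4\beta)}$.

*Staying near $N$.* From the first visit to $N$, apply Lemma 2 with $Y_0=N$, $Z_t=Z$, $p_i=\sigma(h_i/\beta)$ and $q_i=\sigma(-h_i/\beta)$. At all times, $\mathbb P(i\notin Y_t)\le e^{-h_i/\beta}$. By independence and (6), $\mathbb P(Y_t\notin Z)\le2^ne^{-R/\beta}$.

After leaving $Z$, the process $Y$ makes no move for a time $1/n$ with probability at least $1/e$. Comparing with the expected time spent outside $Z$ during $[0,T+1]$, the probability that $Y$ leaves $Z$ by time $T$ is at most
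$$en(T+1)2^ne^{-R/\beta}\le3en(2Q)^ne^{-R/(4\beta)}\le(18Q)^ne^{-R/(4\beta)}.$$
Set
$$\kappa=\min\Big\{\frac{R}{8\ln(18Q)},\ \frac{\varepsilon}{2(k+1)}\Big\}.$$
For $\beta\le\kappa/n$, the last bound is at most $e^{-R/(8\beta)}$.

Now start the dynamics from $\pi_\beta$ and observe it at time $T$. Since $c_i\le1$,
$$\pi_\beta(\{S:i\notin S\})\le e^{-R/(4\beta)}+e^{-R/(8\beta)}+e^{-h_i/\beta}\le3e^{-\kappa c_i/\beta}.\qquad∎$$

### D. The Speed of Deployment

**Proof of Theorem 5.** Choose $x\in(0,1/2)$ so small that $\theta=60bx^2$ satisfies
$$\theta+3bx^3\le3x/20,\qquad (4/x)^4\theta^3\le1/2 .$$
Choose $\beta_0$ with $e^{-1/(2\beta_0)}\le bx^2$. Let $M=\lfloor xn/4\rfloor$, and take $n$ large enough that $M\ge xn/5$.

Let $|S|\le4M$. By (2), $v(S)\le bnx^3$. Since shares are nonnegative, at most $2bnx^3$ members receive more than $1/2$. Therefore
$$\alpha(S):=\frac1n\sum_{i\in S}\sigma(g_i(S)/\beta)\le2bx^3+xe^{-1/(2\beta)}\le3bx^3 .$$
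The transition probabilities into $S$ from smaller sets sum to $\alpha(S)$. Those from larger sets sum to at most 1. The probability of moving down from $S$ is $|S|/n-\alpha(S)$, so the probability of staying at $S$ is at most $1-|S|/n+\alpha(S)$.

Let $\tau$ be the first revision at which the size is $4M$. Let $p_t(S)$ be the probability that $\tau\ge t$ and the state after $t$ revisions is $S$. We claim that
$$p_t(S)\le\theta^{|S|-M}\qquad\text{for all $t$ and $S$}.$$
This is clear for $t=0$. It holds for $|S|\le M$ because $\theta<1$, and for $|S|>4M$ because $p_t(S)=0$. For $M<|S|\le4M$, induction gives
$$p_{t+1}(S)\le\theta^{|S|-M}\Big(\frac{\alpha(S)}{\theta}+\theta+1-\frac{|S|}{n}+\alpha(S)\Big)\le\theta^{|S|-M},$$
since $\alpha(S)/\theta\le x/20$ and $|S|/n\ge x/5$.

Summing over sets of size $4M$,
$$\mathbb P(\tau=t)\le\binom n{4M}\theta^{3M}\le\Big(\Big(\frac{en}{4M}\Big)^4\theta^3\Big)^M\le\big((4/x)^4\theta^3\big)^M\le2^{-M}.$$
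Summing over revisions proves the theorem. ∎

**Proof of Theorem 6(a).** Scale so that $C=1$. Since $b>b_k$, we have $b((1+y)/2)^k>y$ on $[0,1]$. Choose $\delta\le\eta/2$, with $1/\delta$ an integer, such that
$$b(1-\delta)^{3k+1}\Big(\frac{1+y}{2}\Big)^k\ge(1+\delta)(y+3\delta)\qquad\text{for all }y\in[0,1].\tag{7}$$
Put $\Lambda_0=\delta^{-1}\ln(1/\delta)$ and $\zeta=\sigma(-\Lambda)$. Every reviser deploys with probability at least $\zeta$. A reviser whose share is at least $(1+\delta)c_i$ deploys with probability at least $1-\delta$.

*The comparison process.* Generate the priority order by sorting independent uniform labels $U_i\in(0,1)$ increasingly. Let
$$y_j=\min(j\delta,1),\qquad P_j=\{i:U_i\le y_j\},\qquad T_0=\lceil\ln(1/\delta)\rceil.$$
For $j\ge0$, phase $j$ is the interval $[1+jT_0,\,1+(j+1)T_0)$.

Start from $Y_0=\emptyset$. During $[0,1)$, ISPs join $Y$ at rate $\zeta$ and leave at rate 1, and $Z_t$ contains all sets. During phase $j$, they join at rate $1-\delta$. They leave at rate $\delta$ if they belong to $P_j$, and at rate 1 otherwise. In that phase, put
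$$Z_t=\{S:\underline v(S)\ge(1+\delta)(\nu+c(P_j))\}.$$
If $S_t\in Z_t$, the revenue covers the most recent joiner and all members in $P_j$. Any outsider would also be paid in full on joining. So Lemma 2 applies, conditionally on the labels.

*Presence probabilities.* Cut $[1,\infty)$ into slots of length $\delta$, each of which lies within one phase. Let $Y^I$ be the set of ISPs that belong to $Y$ throughout slot $I$. Over the randomness of both the labels and $Y$, ISPs belong to $Y^I$ independently, with a common probability $p_I$.

At time 1, an ISP is present with probability $\frac{\zeta}{1+\zeta}(1-e^{-1-\zeta})\ge\zeta/3$. During phase 0, this probability moves monotonically toward $(1-\delta)/(2-\delta)\ge1/3$. A present ISP survives a slot with probability at least $1-\delta$. Hence $p_I\ge\zeta/6$ in phase 0.

Suppose an ISP has had joining rate $1-\delta$, and leaving rate at most $q\in\{\delta,1\}$, for the last $T_0$ units of time. It is then present with probability at least
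$$\frac{1-\delta}{1-\delta+q}\,(1-e^{-T_0}).\tag{8}$$
In phase $j\ge1$, this applies with $q=\delta$ to ISPs in $P_{j-1}$, and with $q=1$ to the rest. Averaging over the label gives
$$p_I\ge(1-\delta)^3(1+y_{j-1})/2 .$$

*Concentration.* We use McDiarmid's inequality [19]. If changing the $i$th of several independent variables changes a function by at most $d_i$, then a deviation of $s$ from the mean, in a given direction, has probability at most $\exp(-2s^2/\sum_i d_i^2)$.

We have $\mathbb E\,\underline v(Y^I)\ge bp_I^k$, $\sum_i\ell_i^2\le k\nu b^2$ and $\sum_ic_i^2\le\nu$. Thus
$$\mathbb P\big(\underline v(Y^I)<(1-\delta)bp_I^k\big)\le e^{-2\delta^2p_I^{2k}/(k\nu)},\qquad \mathbb P\big(c(P_j)>y_j+\delta\big)\le e^{-2\delta^2/\nu}.$$
Up to time $t\ge1$, at most $2t/\delta$ of these events are relevant, and every $p_I$ is at least $\min(\zeta/6,1/16)$. For suitable $\kappa$ and small $\nu_0$, their union has probability at most $te^{-\kappa/\nu}$.

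Take $\nu_0$ also so small that $\nu_0\le\delta$ and $(1+\delta)\nu_0\le(1-\delta)b(\zeta/6)^k$. Outside the union, $Y_s\in Z_s$ for all $s\le t$. In phase 0 this holds because $P_0=\emptyset$. In later phases it follows from (7), because $\nu+c(P_j)\le y_{j-1}+3\delta$. Hence $Y_t\subseteq S_t$ outside the union.

Finally, let $T=1+(1/\delta+1)T_0$. For $t\ge T$, (8) applies to every ISP with $q=\delta$. So $\mathbb P(i\in Y_t)\ge(1-\delta)^2\ge1-\eta$. ∎

**Proof of Theorem 6(b).** Since $b<b_k$, there are $1/2<x_1<x_2<1$ and $\delta\in(0,1)$ such that
$$(1-\delta)z-bz^k\ge(1+\delta)(1-z)\qquad\text{for all }z\in[x_1,x_2].$$
Choose $\beta_0$ with $e^{-\delta/\beta_0}\le\delta$.

Suppose $|S|=zn$ with $z\in[x_1,x_2]$. Whatever the history, (2) shows that at most $bnz^k/(1-\delta)$ members receive more than $1-\delta$. Each of the other members leaves with probability at least $1-\delta$ if drawn. So the size falls with probability at least $(1-\delta)z-bz^k$, and it rises with probability at most $1-z$.

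It follows that $(1+\delta)^{|S|}$ is a supermartingale while $|S|/n\in[x_1,x_2]$. By optional stopping, an entry into this interval from below ends with an exit above it with probability at most $(1+\delta)^{1-(x_2-x_1)n}$. There are at most $t$ entries in $t$ revisions. A union bound proves the claim with $x=x_2$. ∎
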